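# CONDITIONAL INDEPENDENCE RELATIONS ASCENDING IN SOME VARIABLES AND DESCENDING IN THE OTHERS

Claude

*Autonomous unpublished manuscript*

Keywords: Conditional independence, Semigraphoids, Stable independence, Weak transitivity, Connected sets, Semimatroids

## ABSTRACT

Matúš proved that the semigraphoid axioms and one axiom of Studený characterize the probabilistic conditional independence relations that are ascending in all variables or descending in all variables. We allow each variable its own direction. The same axioms remain complete, with linear representations over every finite field, provided weak transitivity holds for any three variables that are not all of one kind. This proviso is void in the two classical cases. Without it, representability by a semimodular function is still decided by the minors on at most four elements, but probabilistic representability has no finite axiomatization.

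## 1 INTRODUCTION

Throughout, $N$ is a finite set. Unions are often written by juxtaposition, and elements are identified with singletons. A *relation* on $N$ is a set of triples $(i,j|K)=(j,i|K)$, where $i,j\in N$ are distinct and $K\subset N-ij$. All random variables take finitely many values. A triple *holds* for a system $\xi=(\xi_i)_{i\in N}$ if $\xi_i$ and $\xi_j$ are conditionally independent given $\xi_K$.

**Definition 1.** *A relation is p–representable if it consists of exactly the triples holding for some $\xi$. It is linear over a finite field $F$ if the $\xi_i$ can be taken to be linear maps on a finite-dimensional $F$–space carrying the uniform distribution.*

Every p–representable $\mathcal K$ satisfies the semigraphoid axiom and the axiom of Studený (1989),

$$\text{(ci 1)}\qquad (i,j|kL),\ (i,k|L)\in\mathcal K\iff (i,k|jL),\ (i,j|L)\in\mathcal K,$$

$$\text{(ci 2)}\qquad \triangle(i,j;k,\ell|L)\subset\mathcal K\iff\triangle(k,\ell;i,j|L)\subset\mathcal K,$$

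where $\triangle(i,j;k,\ell|L)=\{(k,\ell|ijL),(k,\ell|L),(i,j|kL),(i,j|\ell L)\}$. In general no finite list of axioms is sufficient (Studený (1992)), and the implication problem is undecidable (Kühne, Yashfe (2022), Li (2023)). Complete axiomatizations therefore have to be sought within restricted classes.

**Definition 2.** *Let $N$ be partitioned into sets $A$ and $D$, the two kinds of elements. A relation $\mathcal K$ is monotone if, for all triples $(i,j|K)$ and all $k\notin ijK$,*

$$\text{(a)}\qquad k\in A,\quad (i,j|K)\in\mathcal K\implies(i,j|kK)\in\mathcal K,$$

$$\text{(d)}\qquad k\in D,\quad (i,j|kK)\in\mathcal K\implies(i,j|K)\in\mathcal K.$$

*A subset of $N$ is mixed if it meets both $A$ and $D$, and pure otherwise.*

The main theorem of Matúš (1992, Theorem 5) says that (ci 1) and (ci 2) characterize the p–representable monotone relations when $D=\emptyset$ or $A=\emptyset$. The first case was later studied as *stable independence* by de Waal, van der Gaag (2004) and by Niepert, Van Gucht, Gyssens (2008, 2010).

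Both directions occur together in the ordered stability conditions by which Sadeghi (2017) characterized separation in mixed graphs; see also Meek, Sadeghi (2026). Graphical relations always obey the composition and intersection axioms, so they do not cover the two classes of Matúš. They also obey the weak transitivity of Pearl (1988),

$$\text{(wt)}\qquad (i,j|L),\ (i,j|kL)\in\mathcal K\implies (i,k|L)\in\mathcal K\ \text{ or }\ (j,k|L)\in\mathcal K.$$

We call $\mathcal K$ *cross-transitive* if (wt) holds whenever $\{i,j,k\}$ is mixed. This is no restriction when only one kind is present.

Our main result, Theorem 2, is that **a monotone cross-transitive relation is p–representable if and only if it satisfies (ci 1) and (ci 2)**. The sets $A$ and $D$ are arbitrary, and neither composition nor intersection is assumed. Both halves of Matúš's theorem are special cases. We keep his method of describing a relation by connected sets and intersecting linear representations. The new step is to resolve every dependence into a chain of pure connected sets of alternating kinds (sections 2–4).

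The remaining sections drop cross-transitivity. Section 5 characterizes the monotone relations that come from semimodular functions, and also allows some variables that are not monotone. Section 6 shows that cross-transitivity cannot be replaced by any finite list of valid axioms.

## 2 MONOTONE RELATIONS AND CONNECTED SETS

For $S\subset N$ put $S^\circ=(A-S)\cup(D\cap S)$. Given a relation $\mathcal K$, let $\Gamma_S$ be the graph on $S$ with adjacency

$$i\sim_S j\iff (i,j|S^\circ-ij)\notin\mathcal K.$$

Each triple $(i,j|K)$ arises from exactly one $S\supset ij$. Monotonicity of $\mathcal K$ means precisely that $i\sim_Sj$ implies $i\sim_Tj$ for all $T\supset S$.

**Definition 3.** *A set $M$ is connected if $\Gamma_M$ is a complete graph. It is critical for $ij$ if it is inclusion-minimal with $i\sim_Mj$.*

**Lemma 1.** *Let $\mathcal K$ be monotone and satisfy (ci 1).*

*(i) If $M$ is critical for $ij$ and $k\in M-ij$, then $i\sim_Mk$. If moreover $k$ and $j$ are of different kinds, then $i\sim_{M-j}k$.*

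*(ii) For fixed $i,j,k$, condition (wt) holds for all $L$ if and only if $i\sim_Sk\sim_Sj$ implies $i\sim_Sj$ for all $S\supset ijk$.*

Proof: (i) Put $L=M^\circ-ijk$. If $k\in A$, then $(i,j|kL)\in\mathcal K$ and $(i,j|L)\notin\mathcal K$, so $(i,k|L)\notin\mathcal K$ by (ci 1). If $k\in D$, then $(i,j|L)\in\mathcal K$ and $(i,j|kL)\notin\mathcal K$, so $(i,k|jL)\notin\mathcal K$. In both cases the conclusion reads $i\sim_Mk$ when $j$ has the kind of $k$, and $i\sim_{M-j}k$ otherwise.

(ii) The equation $L=S^\circ-ijk$ matches the sets $S$ with the sets $L$. By monotonicity, the premise of (wt) is equivalent to $i\not\sim_Sj$. Under this premise, (ci 1) shows that $\mathcal K$ contains both or neither of $(i,k|L)$ and $(i,k|jL)$. Hence $(i,k|L)\in\mathcal K$ is equivalent to $i\not\sim_Sk$. The same holds with $i$ and $j$ interchanged. □

**Definition 4.** *An MCI–relation is a monotone cross-transitive relation satisfying (ci 1) and (ci 2).*

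**Lemma 2.** *An MCI–relation has the following properties.*

*(P1) Every mixed component of any $\Gamma_S$ is a clique.*

*(P2) If two connected sets intersect and their union is mixed, then the union is connected.*

*(P3) Every critical set is connected.*

Proof: A mixed component has an edge with ends of different kinds. Let $Q$ be a maximal clique containing this edge, and suppose that $v\notin Q$ is adjacent to $u\in Q$. By Lemma 1(ii), $v$ is adjacent to all vertices of $Q$ of the kind opposite to $u$. Repeating the argument with one of these in place of $u$ shows that $v$ is adjacent to all of $Q$, a contradiction. This proves (P1), and (P2) follows.

Let $M$ be critical for $ij$. By Lemma 1(i), both $i$ and $j$ are adjacent to all other vertices of $\Gamma_M$. If $M$ is mixed, apply (P1).

Let $M$ be pure, and suppose that $k\not\sim_M\ell$ for distinct $k,\ell\in M-ij$. Put $L=M^\circ-ijk\ell$. Monotonicity gives $(k,\ell|L),(k,\ell|ijL)\in\mathcal K$, and criticality gives $(i,j|kL),(i,j|\ell L)\in\mathcal K$. By (ci 2), both $(i,j|L)$ and $(i,j|k\ell L)$ belong to $\mathcal K$. This contradicts $i\sim_Mj$. □

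## 3 BLOCKS AND CHAINS

**Definition 5.** *A block is a nonempty pure connected set. Two blocks are attached if they are of different kinds and their union is connected. A chain from $i$ to $j$ in $S$ is a sequence of blocks $B_1,\dots,B_m\subset S$, $m\ge1$, in which $i\in B_1$, $j\in B_m$, and consecutive blocks are attached. It is sound if $B_s\cup\dots\cup B_t$ is connected for all $s\le t$.*

The blocks of a chain may overlap. For the rest of this section $\mathcal K$ is an MCI–relation, so every chain is sound by (P2). Chains cannot simply be concatenated, because the union of two intersecting blocks need not be a block. The next two lemmas overcome this.

**Lemma 3.** *If $k$ has a neighbour of the other kind in $\Gamma_S$, then there are attached blocks $B,C\subset S$ with $k\in B$.*

Proof: Choose a minimal $X\subset S$ such that $k$ has a neighbour of the other kind in $\Gamma_X$. Let $B$ consist of the elements of $X$ of the kind of $k$, and put $C=X-B$. By (P3), $X$ is connected. Hence it is critical for $kv$ for every $v\in C$. It remains to show that $B$ and $C$ are connected.

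Fix $v\in C$. By Lemma 1(i), $k\sim_{X-v}\ell$ for all $\ell\in B-k$. Suppose that distinct $\ell,\ell'\in B-k$ are not adjacent in $\Gamma_{X-v}$. A critical set for $k\ell$ inside $X-v$ is connected, so it omits $\ell'$. A critical set for $\ell v$ inside $X$ also omits $\ell'$, by Lemma 1(i). Thus $k\sim_{X-\ell'}\ell\sim_{X-\ell'}v$, and (P1) gives $k\sim_{X-\ell'}v$, contrary to the choice of $X$.

So $B$ is a clique of $\Gamma_{X-v}$. By (P1) and the choice of $X$, it is a whole component of this graph. By (P3), a critical set inside $X-v$ for two elements of $B$ therefore lies in $B$. Hence $B$ is connected.

Now let $v,v'\in C$ be distinct. Lemma 1(i) gives $v\sim_{X-k}v'$. Let $Y\subset X-k$ be critical for $vv'$. If $Y$ contained some $\ell\in B$, then Lemma 1(i) would give $v\sim_{Y-v'}\ell$. Together with $\ell\sim_Bk$ and (P1), this would yield $k\sim_{X-v'}v$, again a contradiction. Hence $Y\subset C$, and $C$ is connected. □

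**Lemma 4.** *Let $C,C'$ be blocks of one kind and $E$ a nonempty set of the other kind.*

*(i) If $CE$ is connected, then each $k\in E$ lies in a block $E_k\subset E$ attached to $C$.*

*(ii) If $CE$ and $C'E$ are connected, then $E$ contains a block attached to both $C$ and $C'$.*

Proof: (i) Lemma 3 with $S=CE$ gives attached blocks $E_k\subset E$ and $C_0\subset C$ with $k\in E_k$. The set $E_kC=(E_kC_0)\cup C$ is connected by (P2).

(ii) We may assume that $E$ is minimal among the nonempty sets satisfying the hypothesis. For $k\in E$, part (i) gives blocks $E_k,E'_k\subset E$ that contain $k$ and are attached to $C,C'$, respectively. By (P2), both $CE_kE'_k$ and $C'E_kE'_k$ are connected, so $E=E_kE'_k$. Thus $k$ is adjacent to every other vertex of $\Gamma_E$. Since $k$ was arbitrary, $E$ is the required block. □

**Theorem 1.** *In an MCI–relation, distinct $i,j\in S$ satisfy $i\sim_Sj$ if and only if there is a chain from $i$ to $j$ in $S$.*

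Proof: A chain is sound, which gives one implication. We prove the other by induction on $|S|$. We may assume that $S$ is critical for $ij$, and hence connected. If $S$ is pure, it is itself a chain.

Let $S$ be mixed. Lemma 3 gives attached blocks $B,C\subset S$ with $j\in B$. If $i\in C$, take the chain $C,B$. Otherwise choose $k\in C$. Lemma 1(i) gives $i\sim_{S-j}k$, so by induction there is a chain $B_1,\dots,B_m$ from $i$ to $k$ in $S-j$. The set $E=B_mC$ is pure, and $BE$ is connected by (P2).

If $m=1$, then $i\in E$. Lemma 4(i) provides a block containing $i$ and attached to $B$, which gives a chain of length two.

If $m\ge2$, then $B_{m-1}E$ is connected by (P2). Lemma 4(ii) provides a block $B'\subset E$ attached to both $B_{m-1}$ and $B$. The required chain is $B_1,\dots,B_{m-1},B',B$. □

## 4 P–REPRESENTATIONS

For a single block, the construction below is that of Matúš (1992): copies of one symbol on a subset of $A$, or symbols with zero sum on a subset of $D$. We join these pieces along a chain, in the manner of series and parallel connections of matroids. Concentrating a distribution on one path is familiar from completeness proofs for graphical models, cf. Geiger, Pearl (1993).

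**Lemma 5.** *Let $\mathcal K$ be monotone, and suppose that there is a sound chain from $i$ to $j\ne i$ in $S$. Over every finite field $F$ there is a linear system $\xi$ for which all triples of $\mathcal K$ hold and $(i,j|S^\circ-ij)$ fails.*

Proof: Passing to a subchain, assume that $i$ lies only in the first block $B_1$ and $j$ only in the last block $B_m$. Introduce an unknown $x_t$ for each $B_t\subset A$. For each $B_t\subset D$ introduce unknowns $x_{t,u}$, $u\in B_t$, and the equation

$$\sum_{u\in B_t}x_{t,u}=x_{t+1}-x_{t-1},\tag{1}$$

where $x_0=x_{m+1}=0$. Choose a solution over $F$ uniformly at random. Put

$$\xi_u=(x_t)_{t:\,u\in B_t}\quad(u\in A),\qquad \xi_u=(x_{t,u})_{t:\,u\in B_t}\quad(u\in D).$$

Consider a triple $(u,v|K)\in\mathcal K$, and write $K=T^\circ-uv$ with $u\not\sim_Tv$. Call a block *open* if it lies in $T$. There are two cases for a block $B_t$ that is not open.

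- If $B_t\subset A$, then it meets $K$, so conditioning on $\xi_K$ fixes $x_t$.
- If $B_t\subset D$, then it contains some $w\notin uvK$. The unknown $x_{t,w}$ occurs only in the $t$-th equation. Delete both. The remaining unknowns are uniformly distributed on the solutions of the remaining equations.

Now condition on a value of $\xi_K$, which fixes certain unknowns. In each remaining equation, all unfixed unknowns belong to one maximal run of consecutive open blocks. The unfixed unknowns therefore split into independent groups: one group for each run, and single unknowns $x_{t,w}$ from blocks that are not open. The union of a run is a connected subset of $T$, so it cannot contain both $u$ and $v$. Thus $\xi_u$ and $\xi_v$ depend on disjoint collections of groups, and $(u,v|K)$ holds.

Finally, condition on $\xi_K$ for $K=S^\circ-ij$. The unfixed unknowns are all the $x_t$, together with $x_{1,i}$ if $i\in D$ and $x_{m,j}$ if $j\in D$. In their natural order they form a sequence beginning with $\xi_i$ and ending with $\xi_j$. The equations (1) say exactly that each term is a given bijective function of the preceding one. So $\xi_i$ is conditionally uniform on $F$ and $\xi_j$ is a bijective function of it. Hence $(i,j|K)$ fails. □

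**Theorem 2.** *For a monotone cross-transitive relation $\mathcal K$ the following are equivalent:*

*(i) $\mathcal K$ satisfies (ci 1) and (ci 2);*

*(ii) $\mathcal K$ is linear over every finite field;*

*(iii) $\mathcal K$ is p–representable.*

Proof: Only (i) ⇒ (ii) needs proof. For each triple outside $\mathcal K$, Theorem 1 and Lemma 5 give a linear system violating that triple and satisfying all of $\mathcal K$. Take these systems independent, and let $\xi_u$ be the tuple of their $u$-th variables. A triple holds for $\xi$ exactly when it holds for every constituent system. Hence $\xi$ represents $\mathcal K$. □

**Corollary 1.** *A monotone relation satisfying (ci 1), and satisfying (wt) for all $i,j,k$, is linear over every finite field.*

Proof: Axiom (ci 2) was used only to obtain (P3) for pure sets. Here (P3) follows directly from the two parts of Lemma 1. □

Theorem 2 has a global form. Let $\mathrm{gl}(\mathcal K)$ consist of the triples $(I,J|K)$ of disjoint sets such that $(i,j|L)\in\mathcal K$ whenever $i\in I$, $j\in J$ and $K\subset L\subset IJK-ij$. The mapping gl is a bijection from the relations with (ci 1) onto the semigraphoids, and it preserves p–representability in both directions (Matúš (1992), section 5). So a semigraphoid whose local part is monotone and cross-transitive is p–representable exactly when that part satisfies (ci 2).

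The *dual* of $\mathcal K$ is $\mathcal K^\rceil=\{(i,j|N-ijK);\ (i,j|K)\in\mathcal K\}$. With $A$ and $D$ interchanged, it has the same graphs $\Gamma_S$ as $\mathcal K$. Since (ci 1) and (ci 2) are self-dual, the class of MCI–relations is closed under duality.

## 5 SEMIMATROIDS

For a real function $h$ on the subsets of $N$ put

$$\Delta_h(i,j|K)=h(iK)+h(jK)-h(ijK)-h(K).$$

A relation is a *semimatroid*, or structural semigraphoid, if it is the zero set of $\Delta_h$ for some $h$ with $\Delta_h\ge0$. Taking $h$ to be entropy shows that p–representable relations are semimatroids.

For disjoint $N',L\subset N$, the triples $(i,j|K)$ on $N'$ with $(i,j|KL)\in\mathcal K$ form a *minor* of $\mathcal K$. Minors of semimatroids are semimatroids, by means of $K\mapsto h(KL)$. The class of all semimatroids has infinitely many forbidden minors (Matúš (1997)).

In this section no transitivity is assumed, and we partition $N$ into three sets $A,D,Z$. We require (a) and (d), but nothing about adding or removing elements of $Z$. Each triple is uniquely of the form

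$$[ij,Y,S]=(i,j|YS^\circ-ij),\qquad Y\subset Z-ij,\quad ij-Z\subset S\subset AD.$$

Call it *critical* if it lies outside $\mathcal K$ and $S$ is minimal with this property.

For a real function $c$ on the subsets of $Z$ define

$$\partial_kc=-c\quad(k\in A),\qquad\partial_kc=c\quad(k\in D),\qquad\partial_kc(Y)=c(kY)-c(Y)\quad(k\in Z).$$

For $M\subset AD$, let $\Sigma_M$ be the following system in the unknown function $c$:

$$\partial_i\partial_jc(Y)=0\ \text{ if }[ij,Y,M]\in\mathcal K,\qquad \partial_i\partial_jc(Y)>0\ \text{ if }[ij,Y,M]\text{ is critical}.$$

**Theorem 3.** *Let $\mathcal K$ satisfy (a) and (d), and let $|Z|=r$. The following are equivalent:*

*(i) $\mathcal K$ is a semimatroid;*

*(ii) every system $\Sigma_M$ is solvable;*

*(iii) every minor of $\mathcal K$ on at most $r+2^{r+1}+2$ elements is a semimatroid.*

Proof: We use a Möbius expansion, as Yeung (1991) and Niepert, Van Gucht, Gyssens (2008) do for $N=A$. The functions $h$ correspond bijectively to the families $(c_M)_{M\subset AD}$ through

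$$h(YS^\circ)=-\sum_{M\subset S}c_M(Y).$$

Adding $k\in D$ to the argument of $h$ adds $k$ to $S$, whereas adding $k\in A$ removes it from $S$. Taking two differences gives

$$\Delta_h[ij,Y,S]=\sum_{ij-Z\,\subset\, M\,\subset\, S}\partial_i\partial_jc_M(Y).\tag{2}$$

(i) ⇒ (ii). If $[ij,Y,M]\in\mathcal K$, then (2) vanishes for all admissible $S\subset M$. By induction on $|S|$, all its terms vanish. If $[ij,Y,M]$ is critical, the same argument leaves only the term indexed by $M$, which must be positive. Thus $c_M$ solves $\Sigma_M$.

(ii) ⇒ (i). Let $c_M$ be $\varepsilon^{|M|}$ times a fixed solution of $\Sigma_M$. For a triple in $\mathcal K$, every term of (2) is zero. For $[ij,Y,S]\notin\mathcal K$, let $m$ be the least size of a set $M\subset S$ with $[ij,Y,M]\notin\mathcal K$. The terms with $|M|<m$ vanish. Those with $|M|=m$ are nonnegative, and at least one is positive. So (2) is positive for all sufficiently small $\varepsilon>0$.

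Clearly (i) implies (iii). Suppose finally that some $\Sigma_M$ is unsolvable. Its constraints define convex sets in a space of dimension $2^r$. By Helly's theorem, at most $2^r+1$ of them are already inconsistent. Let $M'$ consist of the elements of $M$ occurring as $i$ or $j$ in these constraints, so that $|M'|\le2^{r+1}+2$.

Take the minor on $ZM'$ with $L=M^\circ-M'$. Its triple $[ij,Y,S']$ corresponds to the triple $[ij,Y,S'\cup(M-M')]$ on $N$. Hence the minor satisfies (a) and (d), and its system $\Sigma_{M'}$ contains the inconsistent constraints. By (i) ⇒ (ii), it is not a semimatroid. □

For $Z=\emptyset$ the bound in (iii) is four, and the unknown $c$ is a single number. Condition (ii) then reads as follows.

**Corollary 2.** *A monotone relation is a semimatroid if and only if every critical set is connected and no set is critical both for a pure pair and for a mixed pair.*

In particular, a monotone semimatroid is determined by its connected sets, as in Theorem 1 of Matúš (1992). The condition on pure and mixed pairs appears only when both kinds are present.

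## 6 THE ROLE OF TRANSITIVITY

From now on $Z=\emptyset$. Part (i) of the next lemma is property (I:13) of Studený (2021). The special case mentioned in (ii) also belongs to the four-variable theory completed by Matúš (1999).

**Lemma 6.** *(i) If $(1,2|\emptyset)$, $(1,2|3)$, $(1,2|4)$ and $(3,4|12)$ hold, then $(1,2|34)$ holds.*

*(ii) Let $P_a$ denote conditional expectation given $(\xi_a,\xi_z)$. If $(a,b|\emptyset)$, $(z,w|a)$ and $(z,w|b)$ hold and $P_aP_b=P_bP_a$, then $(z,w|\emptyset)$ holds. The operators commute, in particular, when $(a,b|z)$ holds.*

Proof: (i) Write $p_I$ for the marginal distributions, and discard values of probability zero from each alphabet. Then

$$p_{1234}=\frac{p_{123}\,p_{124}}{p_{12}}=\frac{p_{13}\,p_{14}}{p_1p_3p_4}\cdot\frac{p_{23}\,p_{24}}{p_2},$$

and this factorization gives $(1,2|34)$.

(ii) The operator $Q=P_aP_b$ is an orthogonal projection in $L^2$. Let $y$ be a function of $\xi_w$ with mean zero. The hypotheses give $P_ay=E[y|\xi_a]$ and $P_by=E[y|\xi_b]$, and these are independent with mean zero. Thus

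$$\|Qy\|^2=\langle y,Qy\rangle=\langle P_ay,P_by\rangle=0.$$

It follows that $E[y|\xi_z]=E[Qy|\xi_z]=0$, as required. If $(a,b|z)$ holds, both products of the operators equal $E[\,\cdot\,|\xi_z]$. □

Cross-transitivity consists of four cases, named by the kinds of $i,k,j$ in this order: $AAD$, $DDA$, $ADA$ and $DAD$.

**Proposition 1.** *For each of the four cases there is a monotone semimatroid on four elements that satisfies the other three cases and is not linear over any finite field. For $AAD$, $DDA$ and $ADA$ it is not even p–representable.*

Proof: Consider

$$\mathcal E_1=\{(1,2|3),(1,2|4),(1,2|34),(3,4|\emptyset),(3,4|1)\},\qquad A=\{1,3,4\},\quad D=\{2\},$$

$$\mathcal E_2=\{(1,2|\emptyset),(1,2|3),(1,2|4),(3,4|12)\},\qquad A=\{1,2\},\quad D=\{3,4\}.$$

In both, $1\sim_S2$ only for $S=N$. In $\mathcal E_1$ we have $3\sim_S4$ exactly when $2\in S$, and in $\mathcal E_2$ exactly when $S\ne34$. All other pairs are always adjacent. Corollary 2 shows that both relations and their duals are semimatroids.

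By Lemma 1(ii), the only cases violated by $\mathcal E_1,\mathcal E_1^\rceil,\mathcal E_2,\mathcal E_2^\rceil$ are $AAD$, $DDA$, $ADA$, $DAD$, respectively. Lemma 6(ii) excludes a p–representation of $\mathcal E_1$. Lemma 6(i) excludes one of $\mathcal E_1^\rceil$ or $\mathcal E_2$. Duals of linear relations are linear (Matúš (1992), section 4), so $\mathcal E_2^\rceil$ is not linear. □

Adding finitely many axioms does not repair this failure. For a simple graph $G$ on a nonempty set $A$, take $D=\{z,w\}$ and let $\mathcal K_G$ consist of

$$\begin{aligned}
&(a,b|K), && ab\in G,\quad K\subset A-ab,\\
&(a,b|zK), && ab\in G,\quad \emptyset\ne K\subset A-ab,\\
&(z,w|K), && \emptyset\ne K\subset A.
\end{aligned}$$

This relation is monotone.

**Lemma 7.** *The relation $\mathcal K_G$ is p–representable if and only if $G$ is bipartite.*

Proof: Let $G$ be bipartite. As in Theorem 2, it suffices to violate each missing triple by a system satisfying $\mathcal K_G$. Let $\alpha,\beta$ be independent uniform bits, and let all unmentioned variables be constant.

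- If $uv$ is neither an edge nor $zw$, put $\xi_u=\xi_v=\alpha$. This violates exactly the triples $(u,v|K)$.
- For an edge $ab$, put $\xi_a=\alpha$, $\xi_b=\beta$, $\xi_w=\alpha+\beta\bmod2$. This violates every $(a,b|K)$ with $w\in K$, and no triple of $\mathcal K_G$.
- Put $\xi_a=\alpha$ on one colour class and $\xi_a=\beta$ on the other. Put $\xi_z=\min(\alpha,\beta)$ and $\xi_w=\max(\alpha,\beta)$. Fixing either bit makes one of $\xi_z,\xi_w$ constant, and also one end of every edge. So $\mathcal K_G$ holds, while $(z,w|\emptyset)$ and all $(a,b|z)$ with $ab\in G$ fail.

These systems cover all missing triples.

Conversely, let $\xi$ satisfy $\mathcal K_G$, and let $0,1,\dots,n-1$ be an odd cycle of $G$, with indices modulo $n$. We use an operator form of the double Markov argument of Csiszár, Körner (1981). Let $f$ be a function of $(\xi_t,\xi_z)$, and put $g=P_{t-1}f$ and $g'=P_{t+1}f$. The triples $(t,t-1|\{z,t+1\})$ and $(t,t+1|\{z,t-1\})$ give

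$$g=P_{t-1}g',\qquad g'=P_{t+1}g.$$

Each of $g,g'$ is an orthogonal projection of the other, so $g=g'$. Hence $P_{t-1}P_t=P_{t+1}P_t$.

For $Q_t=P_tP_{t+1}$ this says $Q_{t-1}=Q_t^*$. Since $n$ is odd, going around the cycle gives $Q_0=Q_0^*$, so $P_0$ and $P_1$ commute. By Lemma 6(ii), $(z,w|\emptyset)$ holds. This triple is not in $\mathcal K_G$. □

By a *rule with $q$ premises* we mean an assertion that, if $q$ specified triples $(I,J|K)$ are present, then so is at least one of certain further triples. Rules may refer to the kinds of the elements. The following deduction uses the pattern of Studený (1992).

**Theorem 4.** *Among monotone relations, even with $|D|=2$, p–representability is not characterized by any system of rules with a bounded number of premises.*

Proof: Given $q$, let $G$ be a cycle of odd length $n>\max(2q,4)$. Then $\mathcal K_G$ is not p–representable.

If $(I,J|K)\in\mathrm{gl}(\mathcal K_G)$, every pair in $I\times J$ is an edge of $G$ or equals $zw$. Hence $I\times J$ contains at most two edges. Any $q$ such triples therefore avoid some edge $e$, and they all belong to $\mathrm{gl}(\mathcal K_{G-e})\subset\mathrm{gl}(\mathcal K_G)$.

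The relation $\mathcal K_{G-e}$ is monotone, and it is p–representable by Lemma 7. So $\mathrm{gl}(\mathcal K_G)$ obeys every rule with at most $q$ premises that is valid for the p–representable monotone relations with $|D|=2$. □

## 7 REMARKS

A small example separates Theorem 2 from the earlier results. Take $A=\{1,2\}$ and $D=\{3,4\}$, and let $\mathcal K$ consist of all $(a,d|K)$ with $a\in A$, $d\in D$ and $K\ne D-d$. Its connected sets with at least two elements are $A$, $D$ and $N$. By Corollary 2 and Lemma 1(ii), it is an MCI–relation. It contains $(1,3|\emptyset)$, $(1,4|\emptyset)$, $(1,3|24)$ and $(2,3|14)$, but not $(1,3|4)$. Thus it violates both composition and intersection, and it is not the intersection of an ascending and a descending relation.

The relation $\mathcal E_2^\rceil$ is p–representable by the minimum and maximum of two bits. This is Matúš's counterexample to duality, recalled in Boege, Bolt, Studený (2024, Example 2.6), and it was borrowed in Lemma 7. It extends to a class in which the case $DAD$ may fail freely.

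**Proposition 2.** *Let $\mathcal K$ be a monotone semimatroid such that every $(i,j|K)\in\mathcal K$ with $i\in A$ has $jK\subset A$. Then $\mathcal K$ is p–representable.*

Proof: Let $i\sim_Sj$, and let $M\subset S$ be critical for $ij$. By Corollary 2, $M$ is connected. If $M$ is pure, it is a sound chain. If $M$ is mixed and $i\in A$, then either $M=ij$, or $j\in A$ and $M=idj$ for some $d\in D$. Its singletons then form a sound chain. Lemma 5 covers these cases.

It remains to treat a mixed $M$ with $i,j\in D$. For $a\in M\cap A$, let $\xi_a=(\varphi_{a,d})_{d\in M\cap D}$ be independent vectors, each uniform among the 0–1 vectors with an odd number of zeros. Put $\xi_d=\prod_a\varphi_{a,d}$ for $d\in M\cap D$, and let the variables outside $M$ be constant.

All triples within $A$ hold. Given any subsystem of $\xi_A$, every proper subfamily of $\xi_{M\cap D}$ is independent. If the subsystem includes some $a\in M$, then one member of $\xi_{M\cap D}$ is constant, so the whole family is independent. Hence a triple $(d,d'|T^\circ-dd')$ with $d,d'\in D\cap T$ can fail only when $dd'\subset M\subset T$, in which case it is not in $\mathcal K$.

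Finally, condition on $\xi_d=1$ for all $d\in(M\cap D)-ij$. Each of the events $\xi_i=1$ and $\xi_j=1$ has positive probability, but they cannot occur together. So $(i,j|S^\circ-ij)$ fails. Combine the systems as in Theorem 2. □

One question is left open. *Is a monotone semimatroid p–representable as soon as it satisfies (wt) in the cases $AAD$, $DDA$ and $ADA$?* By Proposition 1, none of these three can be omitted, and an affirmative answer would require nonlinear representations.
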